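# The Far End of the Spectrum: Sharp Growth Conditions for Unbiased Sample $L$-Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences methods based on $L$-moments reconstruct a quantile function from $K$ estimated coefficients. For Hosking's unbiased estimators, Schindl, Fry, Gunsilius and Wasserman prove a Gaussian limit in $L^2$ when the quantile function is Lipschitz, $K\to\infty$, and $K^3/n\to0$. We determine how far this growth condition can be relaxed for i.i.d. samples. The limit holds for every Lipschitz quantile function if and only if $K=O(\sqrt n)$. For any nonconstant quantile function with a $\tfrac12$-Hölder derivative, it holds if and only if
$$K^2/n-\tfrac12\log n-\tfrac32\log\log n\to-\infty,$$
and beyond this range it fails for every nonconstant Lipschitz quantile function. We also find the exact condition for each intermediate Hölder class and, for Hölder exponents above $\tfrac12$, the limiting risk at the boundary. Finally, we show that the risk-based rule proposed for choosing $K$ does not guard against this breakdown. For uniform data, even $n$, and the largest search range the rule allows, its mean integrated squared error is $(27/16)^{n/2}$ up to polynomial factors, however many sample splits are used.

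## 1 Introduction

A central question for any series method is how many terms the data can support. For quantile functions, the coefficients of the Legendre series are the $L$-moments, which describe location, dispersion, asymmetry and finer aspects of shape (Sillitto, 1969; Hosking, 1990). They are usually estimated by Hosking's unbiased $U$-statistics. Traditional applications use about four of them, and fixed-order asymptotics suffice. Schindl et al. (2026), henceforth SFGW, give a reason to use many more. They impose parallel trends on $K$ $L$-moments and let $K$ grow in order to recover distributional treatment effects.

For Lipschitz quantile functions, SFGW prove a functional Gaussian limit for the plug-in series with no upper restriction on $K$ (their Theorem 6), and for the unbiased series when $K^3/n\to0$ (their Corollary 3). They remark that more smoothness would permit a weaker condition. They also propose choosing $K\le n/2$ by minimizing an unbiased risk estimate, and study that rule by simulation.

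Several other lines of work bear on the problem. Elamir and Seheult (2004) give exact covariances of sample $L$-moments, and Alvarez et al. (2025) use a growing number of $L$-moments to estimate a finite-dimensional parameter. The weights of the unbiased estimators are known to be discrete Legendre polynomials (Hosking and Wallis, 1997). Factors of the form $e^{ck^2/n}$ are familiar for polynomials on equally spaced points (Coppersmith and Rivlin, 1992), and they govern the resolution of binomial mixtures (Vinayak et al., 2019). A recent preprint (arXiv:2612.35086) uses rescaled unbiased sample $L$-moments for minimax estimation of a quantile function averaged over many samples. We claim no novelty for the discrete orthogonality or the exponential factor. Our question is exactly when that factor destroys the Gaussian limit in one sample, and we know of no earlier necessary and sufficient condition.

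The answer involves two mechanisms. Sampling shifts the phase of any fine oscillation in the quantile function, and the unbiased weights amplify the resulting error. Smoothness controls this effect. The weights also amplify the randomness of the sample spacings, which no smoothness assumption removes. The first mechanism sets the limit for rough quantile functions, and the second takes over once the derivative is $\tfrac12$-Hölder.

Section 2 states the sharp growth conditions, the risk at the boundary, and the consequences for difference-in-differences. Section 3 treats the data-driven choice of $K$, and Section 4 concludes. All proofs are in the supplementary material.

## 2 The Cost of Unbiasedness

### 2.1 Sample $L$-Moments and Their Inflation Factor

Let $Y_1,\dots,Y_n$ be i.i.d. with quantile function $Q$ and order statistics $Y_{(i)}$. Let $\phi_k(u)=\sqrt{2k-1}\,P_{k-1}(2u-1)$ be the orthonormal Legendre basis of $L^2(0,1)$, and let $\Pi_K$ be the projection onto its first $K$ elements. The normalized $L$-moments are $\lambda_k=\int_0^1Q\phi_k$. For $k\le n$ their unbiased estimators are
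$$\hat\lambda_k=\frac1n\sum_{i=1}^na_k(i)Y_{(i)},\qquad a_k(i)=\sqrt{2k-1}\sum_{j=0}^{k-1}(-1)^{k-1+j}\binom{k-1}{j}\binom{k-1+j}{j}\frac{\binom{i-1}{j}}{\binom{n-1}{j}}.$$
Write $\hat Q_K=\sum_{k\le K}\hat\lambda_k\phi_k$, $R_K(f)=\|f-\Pi_Kf\|_2$, $w(u)=u(1-u)$ and $V(Q)=\int_0^1w\,Q'^2$.

In this section $K_n\le n$ is a deterministic sequence of integers with $K_n\to\infty$. We ask when
$$Z_n:=\sqrt n\,(\hat Q_{K_n}-\Pi_{K_n}Q)\rightsquigarrow Q'\mathbb B\quad\text{in }L^2(0,1),\tag{G}$$
where $\mathbb B$ is a standard Brownian bridge. The key quantity is the mean square of the weights,
$$\Gamma_k=\Gamma_{k,n}=\frac1n\sum_{i=1}^na_k(i)^2=\prod_{j=1}^{k-1}\frac{n+j}{n-j},$$
which is close to $e^{k^2/n}$ for $k\le n^{2/3}$. We set $\Gamma_k^{-1}=0$ for $k>n$.

**Lemma 1 (Variance Identity).** *If $Q$ is Lipschitz, then*
$$\sum_{k=1}^n\frac{\mathbb V(\hat\lambda_k)}{\Gamma_k}=\sum_{k\ge1}(1-\Gamma_k^{-1})\lambda_k^2\le\frac{V(Q)}n.$$

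Lemma 1 controls all coordinates together. This avoids adding up worst-case bounds on the individual Hoeffding remainders, which is where the condition $K^3/n\to0$ comes from.

### 2.2 Lipschitz Quantile Functions

We begin under the assumption made by SFGW.

**Theorem 1 (Lipschitz Threshold).**

1. *The limit (G) holds for every Lipschitz $Q$ if and only if $K_n=O(\sqrt n)$.*
2. *We have $\sqrt n(\hat Q_{K_n}-Q)\rightsquigarrow Q'\mathbb B$ for every Lipschitz $Q$ if and only if $K_n\asymp\sqrt n$.*

*When either condition fails, the corresponding sequence is not tight for some $Q\in C^1[0,1]$ with $\tfrac12\le Q'\le\tfrac32$.*

The second statement concerns the quantile function itself. Exactly one order of $K$ reproduces the limit law of the empirical quantile function throughout the Lipschitz class, and the condition $K^3/n\to0$ excludes that order.

### 2.3 Smoothness and Its Limits

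Let $C^{1,\alpha}$ be the class of functions on $[0,1]$ with an $\alpha$-Hölder derivative, and consider the condition
$$\frac{K_n^2}{n}-\alpha\log n-(1+\alpha)\log\log n\longrightarrow-\infty.\tag{$\mathrm C_\alpha$}$$

**Theorem 2 (Thresholds Under Smoothness).**

1. *Let $0<\alpha\le\tfrac12$. The limit (G) holds for every quantile function in $C^{1,\alpha}$ if and only if $(\mathrm C_\alpha)$ holds.*
2. *If $(\mathrm C_{1/2})$ fails, then $Z_n$ fails to be tight for every nonconstant Lipschitz $Q$.*

*In particular, for each nonconstant $Q\in C^{1,1/2}$, (G) is equivalent to $(\mathrm C_{1/2})$.*

Thus smoothness helps, as SFGW anticipated, but it enlarges the admissible $K$ by a factor of order at most $\sqrt{\log n}$. The gain stops at $\alpha=\tfrac12$. Even the uniform distribution, with only two nonzero $L$-moments, goes no further. The next result describes the transition.

**Theorem 3 (Risk at the Boundary).** *Let $Q\in C^{1,\alpha}$ for some $\alpha>\tfrac12$, and suppose that $K_n^2/n-\tfrac12\log n-\tfrac32\log\log n\to t\in\mathbb R$. Then*
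$$n\,\mathbb E\|\hat Q_{K_n}-Q\|_2^2\longrightarrow\int_0^1w\,Q'^2+\frac{\sqrt2}{\pi}\,e^{t}\int_0^1\sqrt w\,Q'^2 .$$
*The risk cannot be lowered by replacing the $\hat\lambda_k$ with other estimators that are unbiased under every distribution with bounded support.*

The first term is the total variance of the efficient Gaussian limit. The second is the price of exact unbiasedness. It is multiplied by $e$ each time about $n/(2K_n)$ coefficients are added, so the transition is narrow relative to $K_n$.

### 2.4 Cancellation in Difference-in-Differences

SFGW observe that features shared by the four group-period distributions cancel in the contrast $\tau=Q_{11}-Q_{10}-Q_{01}+Q_{00}$, which can sharply reduce the truncation error. One might hope that they also cancel in $\hat\tau_K$, the same contrast of the four unbiased series. With independent samples they do not.

**Corollary 1 (Repeated Cross Sections).** *Suppose the four cells are independent samples of size $n$. If (G) holds in each cell, then $\sqrt n(\hat\tau_{K_n}-\Pi_{K_n}\tau)$ has a centered Gaussian limit. Conversely, suppose all four cells have the same quantile function $Q$, so that $\tau=0$. Then $\sqrt n\,\hat\tau_{K_n}$ fails to be tight:*

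1. *for some Lipschitz $Q$, if $K_n/\sqrt n$ is unbounded;*
2. *for some $Q\in C^{1,\alpha}$, if $0<\alpha\le\tfrac12$ and $(\mathrm C_\alpha)$ fails;*
3. *for every nonconstant Lipschitz $Q$, if $(\mathrm C_{1/2})$ fails.*

## 3 Choosing $K$

It is natural to expect a data-driven rule to avoid the unstable orders. We examine the rule in Section 4.2 of SFGW. Let $n$ be even, and draw $B$ random partitions of the sample into halves, independently of the data. Let $M_k$ be the average over partitions of the product of the two half-sample unbiased estimates of $\lambda_k$, so that $\mathbb EM_k=\lambda_k^2$. Given a cap $K_{\max}\le n/2$, the rule selects the smallest minimizer $\hat K$ of
$$\hat R(K)=\sum_{k\le K}\big(\hat\lambda_k^2-2M_k\big),\qquad 1\le K\le K_{\max}.$$
Up to an additive constant, $\hat R(K)$ is unbiased for the risk of $\hat Q_K$.

**Theorem 4 (Selection by Estimated Risk).** *Let the data be uniform on $(0,1)$, let $n\ge8$ be even, and let $2\le K_{\max}\le n/2$. For every $B\ge1$,*
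$$2^{-10}n^{-56}\,\Gamma_{K_{\max},n}\le\mathbb E\|\hat Q_{\hat K}-Q\|_2^2\le\Gamma_{K_{\max},n}.$$
*Uniformly in $B$, the risk is $O(1/n)$ if $K_{\max}^2\le\tfrac12n\log n$, and it tends to infinity if $K_{\max}^2\ge57\,n\log n$. For $K_{\max}=n/2$ it equals $(27/16)^{n/2}n^{O(1)}$.*

The reason is that the risk estimate is less stable than the estimator it evaluates. Halving the sample at least squares the inflation factor, so the fluctuations of $\hat R(K)$ eventually exceed its mean, and the minimizer can land near the cap. Averaging over splits reduces the $L^1$ size of $M_K$ by at most a polynomial factor from its maximum possible value.

This agrees with the favorable simulations of SFGW, which use $n=3{,}470$ and $K_{\max}\le50$, where $\Gamma_{K_{\max},n}$ is at most about $2$. At the same sample size with $K_{\max}=n/2$, Theorem 4 gives a risk above $10^{190}$.

## 4 Discussion and Conclusion

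For Lipschitz quantile functions, the unbiased series is reliable up to order $\sqrt n$. Smoothness extends this to about $\sqrt{(n\log n)/2}$, and no nonconstant Lipschitz quantile function allows more. For a sense of scale, at $n=3{,}470$ we have $n^{1/3}\approx15$ and $\sqrt n\approx59$, while $t=0$ in Theorem 3 corresponds to $K\approx158$. These results favor keeping both $K$ and $K_{\max}$ of order $\sqrt n$, and using the plug-in series when more terms are wanted.

Our conclusions concern the $L^2$ limit and integrated risk. They do not cover simultaneous bands for standardized coordinates, or unbounded outcomes. We have not optimized the exponent $56$ in Theorem 4. That theorem locates the critical cap at order $\sqrt{n\log n}$ for uniform data, but leaves its constant open.

---

# Supplementary Material

Appendix A collects notation and standard facts, and Appendix B contains the proofs. Constants $c,C>0$ may depend on $Q$, $\alpha$ and fixed auxiliary choices, but not on $n$, $k$ or $K$. Bounds involving them hold for all large $n$.

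## A Discrete Legendre Polynomials and Order Statistics

**Polynomials.** On $\mathbb R^n$ let $\langle y,y'\rangle_n=n^{-1}\sum_iy_iy_i'$. Put $\mu_k=k(k-1)$, $\Delta y(i)=y_{i+1}-y_i$ and
$$(\mathcal Ay)_i=i(n-i)\Delta y(i)-(i-1)(n-i+1)\Delta y(i-1).$$
The weight $a_k(i)$ is $(-1)^{k-1}\sqrt{2k-1}$ times the Hahn polynomial of degree $k-1$ with parameters $(0,0,n-1)$, evaluated at $i-1$. By Koekoek et al. (2010, §9.5), $\Gamma_k$ has the product form given in Section 2.1, and the vectors $h_k=\Gamma_k^{-1/2}a_k$, $1\le k\le n$, form an orthonormal basis. They satisfy
$$\mathcal Ah_k=-\mu_kh_k,\tag{1}$$
$$x_ih_k(i)=\beta_kh_{k+1}(i)+\beta_{k-1}h_{k-1}(i),\qquad x_i=\frac{2i-n-1}n,\quad\beta_k=\frac{k\sqrt{1-k^2/n^2}}{\sqrt{4k^2-1}},\tag{2}$$
with $\beta_0=0$. Summing (1) by parts gives
$$\sum_{i<n}i(n-i)\,\Delta h_k(i)\,\Delta y(i)=n\mu_k\langle h_k,y\rangle_n.\tag{3}$$

Let $\psi(x)=2\int_0^x\operatorname{artanh}=(1+x)\log(1+x)+(1-x)\log(1-x)$, and note that $\psi(x)\le x^2+x^4$ on $[0,1]$. Since $\log\Gamma_k=2\sum_{j<k}\operatorname{artanh}(j/n)$,
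$$\max\Big\{\frac{\mu_k}n,\ n\psi\Big(\frac{k-1}n\Big)\Big\}\le\log\Gamma_k\le n\psi\Big(\frac kn\Big).\tag{4}$$
In particular, $\Gamma_k\sim e^{k^2/n}$ uniformly for $k\le n^{2/3}$.

**Order statistics.** Write $Y_i=Q(U_i)$ with $U_i$ i.i.d. uniform. Let $\mathbb U_n(u)=U_{(\lceil nu\rceil)}$ and $e_n(u)=\mathbb U_n(u)-u$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|e_n\|_\infty=O_p(n^{-1/2})$. A sum of $r$ uniform spacings is $\mathrm{Beta}(r,n+1-r)$, whose fourth central moment is at most $Cr^2/n^4$. Hence
$$\mathbb Ee_n(u)^4\le Cn^{-2},\qquad\mathbb E|e_n(u)-e_n(v)|^4\le C(t/n)^2\quad\text{if }|u-v|\le t,\ t\ge1/n.\tag{5}$$

**The high-order part.** For Lipschitz $f$ let $b_k(f)=n^{-1}\sum_ih_k(i)f(U_{(i)})$, so that $\hat\lambda_k=\Gamma_k^{1/2}b_k(Q)$. Such an $f$ is a difference of quantile functions, so unbiasedness gives $\mathbb Eb_k(f)=\Gamma_k^{-1/2}\int f\phi_k$. With $K=K_n$, define the linear maps
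$$T_nf=\sqrt n\sum_{\sqrt n<k\le K}\Gamma_k^{1/2}\{b_k(f)-\mathbb Eb_k(f)\}\phi_k,\qquad\mathcal T_n=T_n-T_n',$$
where $T_n'$ is computed from an independent sample. We call $Q$ *unstable* if $\mathcal T_nQ$ does not tend to zero in probability.

The norm of $\mathcal T_nQ$ is nondecreasing in $K$. To prove instability we may therefore pass to a subsequence and replace $K$ by $\min\{K,\lfloor\sqrt{n\log n}\rfloor\}$.

For $K\ge\sqrt n$ put
$$\gamma=K^2/n,\qquad\Xi_\alpha=nK^{-2-2\alpha}e^\gamma=n^{-\alpha}\gamma^{-1-\alpha}e^\gamma.$$
Let $0<\alpha\le\tfrac12$. At $\gamma=\alpha\log n+(1+\alpha)\log\log n+t$ we have $\Xi_\alpha\to\alpha^{-1-\alpha}e^t$. Moreover, $\Xi_\alpha$ increases in $\gamma\ge2$ and is $O(n^{-\alpha})$ for $1\le\gamma\le2$. Thus $(\mathrm C_\alpha)$ implies that $\Xi_\alpha\to0$ along the indices with $K\ge\sqrt n$. If $(\mathrm C_\alpha)$ fails, then $\gamma\to\infty$ and $\Xi_\alpha\ge c$ along a subsequence, and this remains true after the truncation above.

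## B Proofs

### B.1 Proof of Lemma 1

Parseval's identity in $\mathbb R^n$ gives $\sum_{k\le n}\hat\lambda_k^2/\Gamma_k=n^{-1}\sum_iY_i^2$. The right side has expectation $\sum_{k\ge1}\lambda_k^2$, and $\mathbb E\hat\lambda_k^2=\mathbb V(\hat\lambda_k)+\lambda_k^2$. This proves the equality.

For $k\le n$,
$$1-\Gamma_k^{-1}=1-\prod_{j<k}\Big(1-\frac{2j}{n+j}\Big)\le\frac{\mu_k}n,$$
and the same bound is trivial for $k>n$. Legendre's equation $(w\phi_k')'=-\mu_k\phi_k$ shows that the functions $\sqrt{w/\mu_k}\,\phi_k'$, $k\ge2$, are orthonormal, and that $\sqrt w\,Q'$ has coefficients $\sqrt{\mu_k}\lambda_k$ against them. By Bessel's inequality,
$$\sum_k\mu_k\lambda_k^2\le V(Q),\tag{6}$$
which completes the proof. ∎

### B.2 Proof of Theorem 1

We first reduce (G) to a statement about $T_n$.

**Lemma 2.** *Let $Q$ be Lipschitz.*

1. *If $K_n=O(\sqrt n)$, then (G) holds and $\mathbb E\|Z_n\|_2^2\to V(Q)$.*
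2. *If $T_nQ\to0$ in probability, then (G) holds.*
3. *If $Q$ is unstable, then neither $Z_n$ nor $\sqrt n(\hat Q_{K_n}-Q)$ is tight.*

*Proof.* For fixed $k$, the $U$-statistic $\hat\lambda_k$ has influence function $\int_0^1\phi_k(u)Q'(u)\{u-\mathbb I(U_i\le u)\}du$, with a remainder of second moment $O(n^{-2})$ (SFGW, Theorem 5 and Section 3.2.1). Hence, for fixed $m$, $\Pi_mZ_n\rightsquigarrow\Pi_m(Q'\mathbb B)$. Also $n\mathbb V(\hat\lambda_k)\to\sigma_k^2$, where $\sum_k\sigma_k^2=\mathbb E\|Q'\mathbb B\|_2^2=V(Q)$.

If $K_n=O(\sqrt n)$, then $\Gamma_{K_n}\le C$ by (4). Since $\Gamma_k\to1$ for fixed $k$, Lemma 1 gives
$$\limsup_n\ n\sum_{m<k\le K_n}\mathbb V(\hat\lambda_k)\le C\Big\{V(Q)-\sum_{k\le m}\sigma_k^2\Big\}.$$
The right side tends to zero as $m\to\infty$. This gives convergence of the second moment, and (G) follows from Billingsley (1999, Theorem 3.2).

For part 2, apply part 1 to $Z_n-T_nQ$, which is the process truncated at $\min\{K_n,\lfloor\sqrt n\rfloor\}$.

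For part 3, note that $R_m\to0$ uniformly on compact subsets of $L^2$. Tightness of either sequence would therefore force $T_nQ\to0$ in probability, and hence $\mathcal T_nQ\to0$. ∎

The next lemma shows that an oscillation of frequency just below $K$ is amplified by the full inflation factor. Fix a smooth nonzero $\chi$ with $0\le\chi\le1$ and support in $(\tfrac14,\tfrac34)$. Put
$$g_\omega(u)=\chi(u)\cos\big(2\omega\arcsin\sqrt u\big).$$
The derivative of $2\arcsin\sqrt u$ is $w^{-1/2}$. So for $\omega\ge1$ and $r\le3$,
$$\|g_\omega^{(r)}\|_\infty\le C\omega^r,\qquad\|wg_\omega''+\omega^2g_\omega\|_\infty\le C\omega.\tag{7}$$

**Lemma 3.** *Suppose $\gamma\to\infty$ and $\gamma\le\log n$, and let $\omega^2=\mu_K-n$. Then $\mathbb P(\|\mathcal T_ng_\omega\|_2^2\ge c\,ne^\gamma)\ge c$.*

*Proof.* Let $W=\{k:|\mu_k-\omega^2|\le n\}$, and let $P_W$ be the projection onto the span of $\{h_k:k\in W\}$. For $k\in W$ we have $k\le K$ and $\mu_k/n\ge\gamma-3$. Thus $k>\sqrt n$ and $\Gamma_k\ge e^{\gamma-3}$. Put $y_i=g_\omega(U_{(i)})$. We show that $y$ is close to the range of $P_W$.

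Let $t=n^{-1/8}$. On $[\tfrac18,\tfrac78]$, let $\xi$ be the convolution of $e_n$ with $t^{-1}\rho(\cdot/t)$, where $\rho$ is a fixed smooth density supported in $[-1,1]$. Then $\|\xi^{(r)}\|_\infty=O_p(n^{-1/2+r/8})$ for $r\le3$. By (5) and Jensen's inequality, $\mathbb E|e_n(u)-\xi(u)|^2\le Ct/n$.

Define $G(u)=g_\omega(u+\xi(u))$ on $[\tfrac18,\tfrac78]$ and $G=0$ elsewhere, and put $\tilde y_i=G(i/n)$. With probability tending to one, $G$ is smooth and $y_i=0$ whenever $i/n\notin[\tfrac18,\tfrac78]$. Since $U_{(i)}=i/n+e_n(i/n)$,
$$\|y-\tilde y\|_n^2=O_p(\omega^2t/n)=o_p(1).$$
The chain rule and (7) give $\|G^{(r)}\|_\infty=O_p(\omega^r)$ for $r\le3$, and
$$\|wG''+\omega^2G\|_\infty=O_p(\omega+\omega^2n^{-3/8}).$$
By Taylor's theorem, $(\mathcal A\tilde y)_i=(wG'')(i/n)+O(\|G'\|_\infty+\|G'''\|_\infty/n)$. Because $\omega^2\le n\log n$, it follows that $\|(\mathcal A+\omega^2)\tilde y\|_n=o_p(n)$.

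By (1), the eigenvalues of $\mathcal A+\omega^2$ indexed outside $W$ exceed $n$ in absolute value. Hence $\|\tilde y-P_W\tilde y\|_n=o_p(1)$, and so $\|y-P_Wy\|_n=o_p(1)$.

Now $\|y\|_n\le1$, and $\mathbb E\|y\|_n^2=\|g_\omega\|_2^2\to\|\chi\|_2^2/2$ by the Riemann–Lebesgue lemma. Therefore $\mathbb E\|P_Wy\|_n^2\to\|\chi\|_2^2/2$. On the other hand,
$$\|\mathbb EP_Wy\|_n^2=\sum_{k\in W}\Gamma_k^{-1}\Big(\int g_\omega\phi_k\Big)^2\le e^{3-\gamma}\to0.$$
For an independent copy $y'$, the variable $\|P_W(y-y')\|_n^2$ thus has mean tending to $\|\chi\|_2^2$. It is bounded by $4$, so it exceeds $c$ with probability at least $c$. Finally, $\|\mathcal T_ng_\omega\|_2^2\ge ne^{\gamma-3}\|P_W(y-y')\|_n^2$. ∎

We now combine these oscillations into a single distribution that does not depend on $n$.

**Lemma 4.** *If $K_n/\sqrt n$ is unbounded, some $Q\in C^1[0,1]$ with $\tfrac12\le Q'\le\tfrac32$ is unstable. If $0<\alpha\le\tfrac12$ and $(\mathrm C_\alpha)$ fails, such a $Q$ can be found in $C^{1,\alpha}$.*

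*Proof.* Truncate $K_n$ as in Appendix A. Choose a subsequence $n_l$ along which $\gamma_l\to\infty$ and the frequencies of Lemma 3 satisfy $\omega_{l+1}\ge2\omega_l\ge2$. In the first case, also require $e^{\gamma_l}/\gamma_l\ge4^l$, and set $A_l=2^{-l}\omega_l^{-1}$. In the second, require $\Xi_\alpha\ge c$, and set $A_l=\omega_l^{-1-\alpha}$. In both cases $A_l^2n_le^{\gamma_l}\ge c$.

For a sequence of signs $\varepsilon$, let
$$Q_\varepsilon(u)=u+\eta\sum_l\varepsilon_lA_lg_{\omega_l}(u).$$
Since $\sum_lA_l\omega_l<\infty$, a small fixed $\eta>0$ makes every $Q_\varepsilon$ continuously differentiable with $\tfrac12\le Q_\varepsilon'\le\tfrac32$. In the second case, (7) also gives
$$|Q_\varepsilon'(u)-Q_\varepsilon'(v)|\le C\sum_l\omega_l^{-\alpha}\min\{1,\omega_l|u-v|\}\le C|u-v|^\alpha.$$

Suppose no $Q_\varepsilon$ is unstable. Draw the signs independently and uniformly, independently of the data. By bounded convergence, $\mathcal T_{n_l}Q_\varepsilon\to0$ in probability. Reversing the $l$th sign does not change the law of this variable. Subtracting the two versions gives $2\eta A_l\|\mathcal T_{n_l}g_{\omega_l}\|_2\to0$ in probability, which contradicts Lemma 3. ∎

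*Proof of Theorem 1.* Part 1 follows from Lemmas 2 and 4. For part 2, if $K_n\ge c\sqrt n$ then (6) gives
$$nR_{K_n}^2(Q)\le\frac n{\mu_{K_n+1}}\sum_{k>K_n}\mu_k\lambda_k^2\to0.\tag{8}$$
This proves sufficiency. If $K_n/\sqrt n$ is unbounded, Lemmas 2 and 4 give a counterexample.

It remains to treat $\liminf K_n/\sqrt n=0$. A polynomial of degree less than $K$ has no sign change on at least $K$ of the $2K$ periods of $f_K(u)=\sin(4\pi Ku)$. Each such period contributes at least $1/(8K)$ to the squared approximation error, so $R_K^2(f_K)\ge1/8$. Since $\|f_K\|_{C^1}=O(K)$, the operators $\sqrt n(I-\Pi_{K_n})$ from $C^1$ to $L^2$ have unbounded norms. The uniform boundedness principle gives $f\in C^1$ with $\sup_n\sqrt nR_{K_n}(f)=\infty$. Take $Q(u)=u+\eta f(u)$ with $\eta$ small. For $K_n\ge2$ we have $\|\hat Q_{K_n}-Q\|_2\ge\eta R_{K_n}(f)$, so tightness fails. ∎

### B.3 Proof of Theorem 2

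We begin by separating the spacing noise from a smoother remainder. Let $s_j=U_{(j)}-U_{(j-1)}$, with $U_{(0)}=0$. For $Q\in C^1[0,1]$ define
$$z_i=\sum_{j\le i}Q'(j/n)\Big(s_j-\frac1{n+1}\Big),\qquad r_i=Y_{(i)}-z_i,\qquad\kappa=\frac1\pi\int_0^1\sqrt w\,Q'^2.$$

**Lemma 5.** *Let $Q\in C^{1,\alpha}$ with $0<\alpha<1$.*

1. *If $k\to\infty$ and $k/n\to0$, then $nk^2\,\mathbb E\langle h_k,z\rangle_n^2\to\kappa$.*
2. *If $4\le m\le\sqrt{n\log n}$, then $\mathbb E\sum_{k>m}\langle h_k,r\rangle_n^2\le Cm^{-2-2\alpha}$.*

*Proof of part 1.* Let $H_k(j)=n^{-1}\sum_{i\le j}h_k(i)$. By (1) and (3),
$$H_k(j)=-\frac{j(n-j)\Delta h_k(j)}{n\mu_k},\qquad\sum_jH_k(j)^2\le\frac n{4\mu_k}.\tag{9}$$
Put $d_j=Q'((j+1)/n)H_k(j)$ for $1\le j<n$. Summation by parts gives $\langle h_k,z\rangle_n=-\sum_jd_j(s_{j+1}-\mathbb Es_{j+1})$. The covariance formula for uniform spacings then yields
$$\mathbb E\langle h_k,z\rangle_n^2=\frac{\sum_jd_j^2-(\sum_jd_j)^2/(n+1)}{(n+1)(n+2)}.\tag{10}$$

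Summation by parts also shows that $H_k$ is orthogonal to polynomials of degree at most $k-3$. Approximating $Q'$ uniformly by polynomials and using (9), we get $(\sum_jd_j)^2/(n+1)=o(n/\mu_k)$.

Next fix a polynomial $f$, and put $\varphi_j=(fw)(j/n)$. By (9), and by (3) with $y=\varphi h_k$,
$$\frac{\mu_k}n\sum_jf(j/n)H_k(j)^2=\frac1{n\mu_k}\sum_j\varphi_j\,j(n-j)\{\Delta h_k(j)\}^2=\langle\varphi h_k,h_k\rangle_n+O(1/k).$$
The error term is $-(n\mu_k)^{-1}\sum_jj(n-j)\Delta h_k(j)\,h_k(j+1)\Delta\varphi(j)$. It is bounded using Cauchy–Schwarz, (3), and $|\Delta\varphi|\le C/n$.

In (2), $\beta_{k+j}\to\tfrac12$ for each fixed $j$. Iterating (2) shows that $\langle x^ph_k,h_k\rangle_n$ tends to $2^{-p}\binom p{p/2}$ for even $p$ and to $0$ for odd $p$. These are the moments of the arcsine law on $[-1,1]$. Hence
$$\langle\varphi h_k,h_k\rangle_n\to\int_0^1\frac{fw}{\pi\sqrt w}=\frac1\pi\int_0^1f\sqrt w.$$
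By the bound in (9), the resulting limit for $(\mu_k/n)\sum_jf(j/n)H_k(j)^2$ extends to continuous $f$. Taking $f=Q'^2$ gives $(\mu_k/n)\sum_jd_j^2\to\kappa$, and (10) proves the claim.

*Proof of part 2.* Extend $r$ and $z$ to step functions by $r(u)=r_{\lceil nu\rceil}$ and $z(u)=z_{\lceil nu\rceil}$. The averages of a polynomial over the cells $((i-1)/n,i/n]$ form a polynomial in $i$ of the same degree. Averaging over cells is an $L^2$ contraction that fixes $r$. Therefore $\sum_{k>m}\langle h_k,r\rangle_n^2\le R_m^2(r)$.

Write $D_t^2f(u)=f(u+2t)-2f(u+t)+f(u)$. Jackson's inequality, combined with the equivalence of the ordinary and averaged moduli of smoothness (DeVore and Lorentz, 1993, Chapters 6 and 7), states that for $f\in L^2(0,1)$,
$$R_m^2(f)\le Cm\int_0^{1/m}\!\!\int_0^{1-2t}|D_t^2f(u)|^2\,du\,dt.\tag{11}$$

Fix $t\le1/m$, and put $d=\mathbb U_n(u+2t)-\mathbb U_n(u)+1/m$. Since $Q'$ is $\alpha$-Hölder and $D_t^2\mathbb U_n=D_t^2e_n$,
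$$D_t^2(Q\circ\mathbb U_n)(u)=Q'(\mathbb U_n(u))\,D_t^2e_n(u)+O(d^{1+\alpha}).$$
The indices $j$ that enter $D_t^2z(u)$ satisfy $|j/n-u|\le3/m$. Replacing $Q'(j/n)$ by $Q'(u)$ gives
$$D_t^2z(u)=Q'(u)\,D_t^2e_n(u)+O(d^{1+\alpha}+n^{-1}).$$
Subtracting, $|D_t^2r(u)|\le C\{|e_n(u)|^\alpha|D_t^2e_n(u)|+d^{1+\alpha}+n^{-1}\}$. By (5), $\mathbb Ed^4\le Cm^{-4}$. Using (5) again with Cauchy–Schwarz,
$$\mathbb E|D_t^2r(u)|^2\le C\big(n^{-1-\alpha}m^{-1}+m^{-2-2\alpha}+n^{-2}\big)\le Cm^{-2-2\alpha},$$
where the last step uses $m\le\sqrt{n\log n}$ and $\alpha<1$. Substituting into (11) completes the proof. ∎

Now let $\sqrt n\le K\le\sqrt{n\log n}$. Write $T_nQ=T^z+T^r$ according to the decomposition $Y_{(i)}=z_i+r_i$, with both parts centered. Split the sum defining $T^r$ at $K/2$, and apply part 2 of Lemma 5 with $m=\lfloor\sqrt n\rfloor$ and $m=\lfloor K/2\rfloor$. This gives
$$\mathbb E\|T^r\|_2^2\le Cn\big(e^{\gamma/4}n^{-1-\alpha}+e^\gamma K^{-2-2\alpha}\big)\le C\,\Xi_\alpha.\tag{12}$$
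Part 1 of Lemma 5 holds along every admissible sequence, and so uniformly for $\sqrt n<k\le K$. Hence
$$\mathbb E\|T^z\|_2^2=\{\kappa+o(1)\}\sum_{\sqrt n<k\le K}\frac{e^{k^2/n}}{k^2}=\frac{\kappa+o(1)}{\sqrt n}\int_1^{\sqrt\gamma}\frac{e^{x^2}}{x^2}\,dx+O(1/n).$$
The integral is asymptotic to $e^\gamma/(2\gamma^{3/2})$ as $\gamma\to\infty$. Therefore
$$\mathbb E\|T^z\|_2^2\le C\,\Xi_{1/2},\qquad\text{and}\qquad\mathbb E\|T^z\|_2^2=\{\kappa/2+o(1)\}\,\Xi_{1/2}\ \text{ if }\gamma\to\infty.\tag{13}$$

The last lemma shows that noise of this size is present without any smoothness.

**Lemma 6.** *Let $Q$ be nonconstant and $L$-Lipschitz. If $\gamma\to\infty$ and $\gamma\le\log n$, then $\mathbb P(\|\mathcal T_nQ\|_2^2\ge c\,\Xi_{1/2})\ge c$.*

*Proof.* Fix $\delta\in(0,\tfrac14)$ with $d_0:=Q(1-2\delta)-Q(2\delta)>0$. Let $W=\{k:K-n/K\le k\le K\}$. For $k\in W$ we have $k>\sqrt n$ and $\Gamma_k\ge e^{\gamma-3}$.

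**Consecutive polynomials cannot both be small.** We use a Turán determinant argument in the style of Máté and Nevai (1983). Fix $i\in[\delta n,(1-\delta)n]$, suppress it from the notation, and for $k\le K$ put
$$\Theta_k=h_k^2+h_{k+1}^2-\frac{x}{\beta_k}h_kh_{k+1}.$$
Since $K/n\to0$, we have $|x|/(2\beta_k)\le1-\delta/2$. Thus
$$\tfrac\delta2(h_k^2+h_{k+1}^2)\le\Theta_k\le2(h_k^2+h_{k+1}^2).$$
For $k\ge2$, (2) gives
$$\Theta_k=h_k^2-\frac{\beta_{k-1}}{\beta_k}h_{k-1}h_{k+1},\qquad\Theta_{k-1}=h_k^2-\frac{\beta_k}{\beta_{k-1}}h_{k-1}h_{k+1},$$
and also $|h_{k-1}|\le C(|h_k|+|h_{k+1}|)$. The sequence $(\beta_k)_{k\ge1}$ decreases, so $\Theta_{k-1}\le\{1+C(\beta_{k-1}-\beta_k)\}\Theta_k$. The product of these factors is bounded, and $\Theta_1\ge\delta/2$. Hence, for some $c_0>0$,
$$h_k(i)^2+h_{k+1}(i)^2\ge8c_0^2\qquad(k\le K,\ \delta n\le i\le(1-\delta)n).\tag{14}$$

**Conditionally independent blocks.** Let $\ell=\lfloor\epsilon n/K\rfloor$, where the constant $\epsilon>0$ is chosen below. For each integer $a$ with $\delta n\le a\ell$ and $(a+1)\ell\le(1-\delta)n$, define
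$$N_a=\{a\ell+1,\dots,(a+1)\ell-1\},\qquad I_a=[U_{(a\ell)},U_{((a+1)\ell)}].$$
Let $\mathcal G$ be generated by the $U_{(i)}$ whose indices lie in no block $N_a$. Given $\mathcal G$, the blocks are independent, and block $a$ consists of the order statistics of $\ell-1$ uniform draws from $I_a$.

Let $\Omega_n\in\mathcal G$ be the event that every $I_a$ has length at most $2\ell/n$ and that the $I_a$ cover $[2\delta,1-2\delta]$. By (5) and a union bound, the first requirement fails with probability $O(n/\ell^3)=o(1)$. The second holds with probability tending to one because $\|e_n\|_\infty=o_p(1)$. From now on we work on $\Omega_n$.

Call a block *steep* if $Q$ increases by at least $d_0\ell/(2n)$ on $I_a$. The other blocks contribute at most $d_0/2$ to the total increase, and each block contributes at most $2L\ell/n$. So at least $d_0n/(4L\ell)$ blocks are steep.

On a steep block, consider the two end segments of $I_a$ of length $d_0\ell/(8Ln)$. Each has probability at least $d_0/(16L)$ under the uniform law on $I_a$, and the values of $Q$ on the two segments differ by at least $d_0\ell/(4n)$. Thus $Q$ has variance at least $c\ell^2/n^2$ under that law.

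**A variance bound.** Let $\operatorname{osc}_a(h_k)$ be the oscillation of $h_k$ on $N_a$. By Cauchy–Schwarz and (3), for $k\le K$,
$$\sum_a\operatorname{osc}_a(h_k)^2\le\ell\,\frac{n\mu_k}{\delta^2n^2}\le\frac{\epsilon^2}{\delta^2}\,\frac n\ell.$$
Choose $\epsilon$ so small that, for each $k\le K$, at most $d_0n/(16L\ell)$ blocks have $\operatorname{osc}_a(h_k)>c_0$. If $k,k+1\in W$, there are then at least $d_0n/(8L\ell)$ steep blocks on which both $h_k$ and $h_{k+1}$ oscillate by at most $c_0$. By (14), on each such block one of the two polynomials, say $h$, has constant sign and satisfies $|h|\ge c_0$.

Order statistics are increasing functions of independent variables, so their covariances are nonnegative (Esary et al., 1967). Also, the sum over a block is conditionally distributed as a sum of $\ell-1$ i.i.d. terms. Therefore
$$\mathbb V\Big(\sum_{i\in N_a}h(i)Y_{(i)}\,\Big|\,\mathcal G\Big)\ge c_0^2\,\mathbb V\Big(\sum_{i\in N_a}Y_{(i)}\,\Big|\,\mathcal G\Big)\ge\frac{c\,\ell^3}{n^2}.$$
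Summing over blocks gives $\mathbb V(b_k(Q)\mid\mathcal G)+\mathbb V(b_{k+1}(Q)\mid\mathcal G)\ge c\ell^2/n^3$. Summing over disjoint pairs in $W$,
$$v:=\sum_{k\in W}\mathbb V(b_k(Q)\mid\mathcal G)\ge cK^{-3}.$$

**From variance to probability.** Let $X=(b_k(Q))_{k\in W}$, and let $X^*$ be a conditionally independent copy given $\mathcal G$. Then $X-X^*=\sum_a\zeta_a$, where the block contributions $\zeta_a$ are conditionally independent and symmetric. By Bessel's inequality,
$$|\zeta_a|^2\le\frac\ell n\Big(\frac{2L\ell}n\Big)^2\le Cv.$$
Conditionally on $\mathcal G$, we thus have $\mathbb E|X-X^*|^2=2v$ and $\mathbb E|X-X^*|^4\le12v^2+\sum_a\mathbb E|\zeta_a|^4\le Cv^2$. The Paley–Zygmund inequality gives $\mathbb P(|X-X^*|^2\ge v\mid\mathcal G)\ge c$. By the triangle inequality, $\mathbb P(|X-x|^2\ge v/4\mid\mathcal G)\ge c/2$ for every fixed vector $x$.

Apply this with $x=X'$, the corresponding vector from the independent second sample. Since $\|\mathcal T_nQ\|_2^2\ge ne^{\gamma-3}|X-X'|^2$ and $nK^{-3}e^\gamma=\Xi_{1/2}$, the lemma follows. ∎

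*Proof of Theorem 2.* Suppose $(\mathrm C_\alpha)$ holds and $Q\in C^{1,\alpha}$. When $K\le\sqrt n$ we have $T_nQ=0$. Otherwise $K\le\sqrt{n\log n}$ for large $n$, and $\Xi_{1/2}\le\Xi_\alpha\to0$. By (12) and (13), $T_nQ\to0$ in mean square, and Lemma 2 gives (G). Necessity in part 1 follows from Lemmas 2 and 4.

If $(\mathrm C_{1/2})$ fails, truncate $K$ and pass to a subsequence with $\gamma\to\infty$ and $\Xi_{1/2}\ge c$. Lemma 6 shows that every nonconstant Lipschitz $Q$ is unstable, and Lemma 2 gives part 2. ∎

### B.4 Proof of Theorem 3

We may assume $\alpha<1$. By orthogonality,
$$n\,\mathbb E\|\hat Q_K-Q\|_2^2=\mathbb E\|Z_n-T_nQ\|_2^2+\mathbb E\|T_nQ\|_2^2+nR_K^2(Q).$$
The first term tends to $V(Q)$ by Lemma 2, and the last tends to zero by (8). The hypothesis on $K$ gives $\Xi_{1/2}\to2^{3/2}e^t$ and $\Xi_\alpha\to0$. By (12) and (13), the middle term tends to $\sqrt2\,\kappa e^t$, as claimed.

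For the final assertion, take any estimator of $\lambda_k$ that is unbiased under all distributions with bounded support, and average it over permutations of the sample. This does not increase its variance. A symmetric function with mean zero under every finitely supported distribution vanishes identically (Halmos, 1946), so the average equals $\hat\lambda_k$. ∎

### B.5 Proof of Corollary 1

The first claim follows from independence. In each of the three negative cases, Lemma 4 or Lemma 6 supplies the required unstable $Q$. The coordinates of $\sqrt n\,\hat\tau_K$ above $\sqrt n$ form $X-X'$, where $X$ and $X'$ are independent copies of the symmetric variable $\mathcal T_nQ$. Tightness would force $X-X'\to0$ in probability. Since $X+X'$ has the same law, it would follow that $X\to0$ in probability, contradicting instability. ∎

### B.6 Proof of Theorem 4

Write $K=K_{\max}$ and $m=n/2$. Here $V(Q)=\tfrac16$, $\lambda_2^2=\tfrac1{12}$, and $\lambda_k=0$ for $k\ge3$.

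**Upper bounds.** The loss is at most
$$\sum_{k\le K}(\hat\lambda_k-\lambda_k)^2+\tfrac1{12}\mathbb I(\hat K=1).$$
By Lemma 1, its mean is at most $\Gamma_{K,n}/(6n)+\tfrac1{12}\le\Gamma_{K,n}$.

If $K^2\le\tfrac12n\log n$, the sum has mean $O(1/n)$ by Lemma 1, (12) and (13). The event $\hat K=1$ requires $\hat\lambda_2^2-2M_2\ge0$. The full-sample and half-sample estimates of $\lambda_2$ are bounded and have variance $O(1/n)$. Hence $\mathbb E(\hat\lambda_2^2-2M_2+\tfrac1{12})^2=O(1/n)$ uniformly in $B$, and Markov's inequality gives $\mathbb P(\hat K=1)=O(1/n)$.

**Setup for the lower bound.** Put $\epsilon=n^{-13}$. The risk is always at least $\mathbb V(\hat\lambda_1)=1/(12n)$, which suffices when $\Gamma_{K,n}<2/\epsilon$. Assume therefore that $\Gamma_{K,n}\ge2/\epsilon$. In particular $K\ge3$.

Let $S_k=\sum_{j\le k}M_j$. The observations lie in $[0,1]$, so Bessel's inequality and Cauchy–Schwarz give
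$$|S_k|\le\Gamma_{k,m},\qquad0\le\sum_{j\le k}\hat\lambda_j^2\le\Gamma_{k,n}.\tag{15}$$
Since $\operatorname{artanh}(2x)\ge2\operatorname{artanh}(x)$, for $k\le K$ we also have
$$\Gamma_{K,m}\ge\Gamma_{K,n}^2,\qquad\frac{\Gamma_{K,n}}{\Gamma_{k,n}}\le\frac{\Gamma_{K,m}}{\Gamma_{k,m}}.\tag{16}$$

**Unbiasedness forces large fluctuations.** We use a change of measure as in Chapman and Robbins (1951), evaluated at an imaginary parameter. Let $p_\theta$ equal $1+\theta$ on $(0,\tfrac12)$ and $1-\theta$ on $(\tfrac12,1)$. For real $|\theta|<1$ this is a density. Its quantile function is piecewise linear, and the slope jumps by $2\theta/(1-\theta^2)$ at $u=(1+\theta)/2$.

The Legendre polynomials satisfy $(w^2\phi_K'')''=\frac{(K+1)!}{(K-3)!}\phi_K$; see the proof of Lemma 2 in SFGW. Integrating by parts twice, the $K$th $L$-moment of $p_\theta$ is the polynomial
$$\Lambda(\theta)=\frac{\sqrt{2K-1}\,(K-3)!}{2\,(K+1)!}\,\theta(1-\theta^2)P_{K-1}''(\theta).$$
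Because $M_K$ is unbiased for the squared $L$-moment,
$$\mathbb E\Big[M_K\prod_{i=1}^np_\theta(Y_i)\Big]=\Lambda(\theta)^2,$$
where the expectation is under the uniform law. Both sides are polynomials in $\theta$, so the identity holds for complex $\theta$. At $\theta=\mathrm i\sinh t$ with $t>0$ we have $|p_\theta|=\cosh t$. Therefore
$$\mathbb E|M_K|\ge|\Lambda(\mathrm i\sinh t)|^2/\cosh^nt.\tag{17}$$

We have $P_{K-1}''=3C_{K-3}^{(5/2)}$, where $C_j^{(5/2)}$ is the Gegenbauer polynomial. By the Gegenbauer recurrence, the numbers $q_j=\mathrm i^{-j}C_j^{(5/2)}(\mathrm i\sinh t)$ satisfy $q_0=1$, $q_1=5\sinh t$ and
$$(j+1)q_{j+1}=(2j+5)q_j\sinh t+(j+4)q_{j-1}.$$
They are positive, and $q_{j+1}\ge2q_j\sinh t+q_{j-1}$. The sequence $e^{jt}$ satisfies this last relation with equality, so $q_j\ge(1-e^{-2t})e^{jt}$ by induction. It follows that
$$|\Lambda(\mathrm i\sinh t)|\ge\tfrac18K^{-4}(1-e^{-2t})^2e^{Kt}.$$

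Choose $\tanh t=(K-1)/m$. Then $1-e^{-2t}\ge1/n$. By (4) at sample size $m$,
$$\frac{e^{2(K-1)t}}{\cosh^nt}=e^{m\psi((K-1)/m)}\ge\Gamma_{K-1,m}\ge\frac{\Gamma_{K,m}}n.$$
Since $K\le n/2$, (17) yields $\mathbb E|M_K|\ge4\epsilon\,\Gamma_{K,m}$, whatever the value of $B$.

**The rule selects a high order.** As $M_K=S_K-S_{K-1}$, some $k^*\in\{K-1,K\}$ has $\mathbb E|S_{k^*}|\ge2\epsilon\Gamma_{K,m}$. Since $\mathbb ES_{k^*}\ge0$, the positive part of $S_{k^*}$ has mean at least $\epsilon\Gamma_{K,m}$. By (15), the event
$$E=\{S_{k^*}\ge\epsilon\Gamma_{K,m}/2\}$$
therefore has probability at least $\epsilon/2$. On $E$, (15) and (16) give
$$-2\Gamma_{\hat K,m}\le\hat R(\hat K)\le\hat R(k^*)\le\Gamma_{K,n}-\epsilon\Gamma_{K,m}\le-\tfrac\epsilon2\Gamma_{K,m}.$$
Let $k_0$ be the smallest $k$ with $\Gamma_{k,m}\ge\epsilon\Gamma_{K,m}/4$. Then $\hat K\ge k_0$ on $E$, and $\Gamma_{k_0,n}\ge\epsilon\Gamma_{K,n}/4$ by (16). With $b=b_{k_0}(Q)$, the loss on $E$ is at least $\Gamma_{k_0,n}(b-\mathbb Eb)^2$.

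**The retained coefficient is rarely small.** The vector $(U_{(i)})_{i\le n}$ is uniform on a simplex. Its inverse covariance matrix is $(n+1)(n+2)$ times the tridiagonal matrix with entries $(-1,2,-1)$, whose norm is at most $4$. So $b$ has a log-concave density, and $\mathbb V(b)\ge\{4n(n+1)(n+2)\}^{-1}\ge n^{-4}$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Hence $\mathbb P(|b-\mathbb Eb|\le\epsilon/(8n^2))\le\epsilon/4$. Removing this event from $E$, we obtain
$$\mathbb E\|\hat Q_{\hat K}-Q\|_2^2\ge\frac\epsilon4\cdot\frac{\epsilon\,\Gamma_{K,n}}4\cdot\frac{\epsilon^2}{64n^4}=2^{-10}n^{-56}\,\Gamma_{K,n}.$$

The remaining assertions follow from (4). If $K^2\ge57\,n\log n$, then $\Gamma_{K,n}\ge n^{57}/e$. If $K=n/2$, then $\log\Gamma_{K,n}=n\psi(\tfrac12)+O(1)$, and $\psi(\tfrac12)=\tfrac12\log(27/16)$. ∎
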